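# Minimax Long-Tailed Generative Modeling via Mutual Learning in a Content–Style Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional generative models are often trained on data in which most classes have very few samples. We determine how well every class can be generated in a content–style model: an unknown $\gamma$-smooth embedding ($\gamma\ge1$) maps a hidden uniform $m$-dimensional class code and a uniform $k$-dimensional style to a sample. The class sizes $n_y$ are arbitrary, provided a fixed fraction of them are at least two. For $k\ge2$ and $s=k+2\gamma-2$, the minimax Wasserstein-1 error of class $y$ is, up to logarithmic factors,
$$\max(n_y,n_{\rm eff})^{-\gamma/s},\qquad\text{where}\quad \sum_j\min(n_j,n_{\rm eff})=n_{\rm eff}^{1+m/s}.$$
One estimator attains this for all classes at once, including classes seen only once, and revealing the codes would not improve it. For $N$ samples with Zipf exponent $a$, the worst-class rate is $N^{-\gamma/(s+m\max(a,1))}$. When the rarest class has bounded size, we also determine the worst-class KL rate at a fixed early-stopping time of the diffusion. Our estimators iterate mutual learning between classes, with debiasing and post-processing when $\gamma>1$. For Lipschitz embeddings, $k\ge2$ and two samples per class, $T$ rounds of our algorithm have Wasserstein exponent exactly $1/(m+k+k/T)$, and logarithmically many rounds reach the minimax exponent.

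## 1 Introduction

Labeled datasets usually contain a few large "head" classes and many small "tail" classes. Diffusion models trained on them lose quality and diversity on the tail [2]. The paper [1] proposes to judge a conditional model by its worst class, and to improve that class by letting the class-wise score networks teach one another. Its error bound contains an additive constant that does not vanish. It leaves open whether this constant can be removed, how the distribution over peers should be chosen, and whether the head is harmed. It also hypothesizes that mutual learning helps under some notion of similarity between classes.

Behind these issues lies a statistical question: *how well can the rarest class be generated, and which features of the rest of the dataset decide this?*

We answer it for classes that occupy disjoint manifolds varying smoothly with a hidden code. An example is a collection of objects, each photographed in random poses. Labels are anonymous, so the learner is not told which classes are similar. There need not be any head class. Our main results are the following.

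1. **The minimax error of every class.** Under Assumption 1 (a smooth embedding, uniform codes and styles, and a fixed fraction of classes with two or more samples), we find the minimax $W_1$ error of each class up to logarithms, for style dimension $k\ge2$. We also find the worst-class KL error at a fixed early-stopping time when the rarest class has bounded size (Theorem 1). These errors vanish polynomially in the number of classes, even for a class with one sample.

2. **A scaling law.** In this model a Zipf exponent $a>1$ multiplies the dimension of the class codes by $a$, while $a\le1$ costs at most logarithms (Corollary 1).

3. **The role of repeated teaching.** A nearest-neighbor choice of peers has a guarantee that needs no manifold model, only $k$-dimensional classes and a bound on how much nearly touching classes can differ (Theorem 2). For Lipschitz embeddings and two samples per class, every additional round strictly improves this algorithm's exponent (Theorem 3).

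## 2 Related Works

**Long-Tailed and Transfer Learning for Diffusion Models.** Class-balancing regularization was introduced in [2]. We take the worst-class objective and the game between score networks from [1]. Transfer theory uses shared representations [3], or a pooled score with a simple group offset [4]. In-context generation with positive task densities is studied in [5]. These guarantees vanish only as the target's own sample grows. They allow overlapping classes, so their assumptions are not comparable with ours.

**Deep Mutual Learning and Neighbors of Neighbors.** Mutual learning is due to [6]. The content–style model follows [7], which proves that content is identifiable from paired views. Chains of overlapping views underlie the augmentation graph of [8]. The closest algorithmic idea we know is iterative collaborative filtering [9], which expands neighborhoods over several hops to estimate sparsely observed matrices. Our problem is to estimate the entire distribution of every class under unequal class sizes.

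**Minimax Theory of Generative Models.** Diffusion models are nearly minimax for smooth densities [10]. For a single distribution on an unknown manifold, the exponent $\gamma/(k+2\gamma-2)$ is known from [11, 12, 13], and our smoothing step uses ideas from that line of work. Rates for conditional generation appear in [14, 15]. There the covariate is observed and the error is averaged over it. Here the covariate is hidden and every class must be accurate.

## 3 Basics of Score-Based Diffusion Models

**Notations.** There are $K$ classes with laws $P_y$ on the ball of radius $L$ in $\mathbb R^D$. Class $y$ supplies $n_y$ independent samples, where $n_1\ge\dots\ge n_K\ge1$. Put $N=\sum_yn_y\ge3$ and $\Lambda=\lceil\log N\rceil$. We write $W_p$ for the Wasserstein distance and $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. The Hölder norm $\|\cdot\|_\gamma$ bounds the derivatives of order less than $\gamma$ and the Hölder constants of the highest ones, so $\gamma=1$ means Lipschitz. The symbol $\lesssim$ hides constants depending only on the parameters in the assumptions and, for KL bounds, on the stopping time $\alpha$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\Lambda$.

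### 3.1 Forward and Backward Processes

For a law $q$, let $q_t$ be the law at time $t$ of $dX_t=-X_t\,dt+\sqrt2\,dW_t$ started from $q$. The backward process driven by the score $\nabla\log q_t$ and stopped at time $\alpha>0$ generates $q_\alpha$. We study the statistical error. Initialization and discretization errors are treated in [16].

### 3.2 Training via Score Matching

For a vector field $f$, define
$$J(f;q)=\int_\alpha^\infty\mathbb E_{x\sim q_t}\,|f(t,x)-\nabla\log q_t(x)|^2\,dt .$$
By de Bruijn's identity, if $f$ is the score of $q$, then $J(f;P)=D_{KL}(P_\alpha\|q_\alpha)$. Our KL bounds are therefore also bounds on the integrated score error.

## 4 Long-Tailed Learning

### 4.1 The Egalitarian Benchmark

The criterion of [1] is $\max_yD_{KL}(P_{y,\alpha}\|\hat q_{y,\alpha})$. We also study $W_1(\hat q_y,P_y)$, which involves no added noise. For an exponent $s\ge1$, set
$$S_s(h)=h^m\sum_{j=1}^K\min(1,n_jh^s),\qquad 0<h\le1, \tag{1}$$
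where $m$ is the dimension of the class codes. Let $h_s$ be the unique solution of $S_s(h_s)=1$. Equivalently, $n_{\rm eff}=h_s^{-s}$ solves the equation in the abstract. We will use that $h_s^s\ge1/N$, that $S_s(\lambda h_s)\ge\lambda$ for $\lambda\ge1$, and that $S_s(\lambda h_s)\le\lambda$ for $\lambda\le1$.

### 4.2 Best Responses in the Mutual Learning Game

Let $Q$ be a stochastic matrix, and let $q_j$ be the current model of class $j$. Class $y$ minimizes
$$J(f;\hat P_y)+\beta\sum_jQ(y,j)\,J(f;q_j), \tag{2}$$
where $\hat P_y$ is an empirical law of its own data. This modifies the game of [1] in two ways. The peer distribution depends on the student, and each teacher is imitated on the teacher's own samples.

**Proposition 1.** *The minimizer of (2) is the score of $\big(\hat P_y+\beta\sum_jQ(y,j)q_j\big)/(1+\beta)$.*

*Proof.* At each $(t,x)$, a sum $\sum_i\lambda_ip_i\,|f-\nabla\log p_i|^2$ is minimized by $f=\sum_i\lambda_i\nabla p_i/\sum_i\lambda_ip_i$. ∎

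We start from the separately trained models and run $T$ simultaneous best responses with $\beta=\infty$. A finite $\beta$ changes each output by at most $T/(1+\beta)$ in total variation.

### 4.3 Algorithm

**Algorithm 1 (Mutual learning with nearest peers).** *Input:* integers $T,r\ge1$.

1. Put class $y$ in fold $y\bmod(T+1)$. Split its samples into $\lfloor n_y/2\rfloor$ *keys* and $b_y=\lceil n_y/2\rceil$ *values*. Let $\hat P_y$ be the empirical law of its values.
2. For each value $x$, set $\ell(x,x')=1/r$ for the $r$ nearest keys $x'$ in the cyclically next fold, and $\ell(x,x')=0$ otherwise.
3. Set $Q(y,j)=b_y^{-1}\sum_{x\text{ value of }y}\ \sum_{x'\text{ key of }j}\ell(x,x')$.
4. Starting from $q_y^0=\hat P_y$, iterate $q_y^{\tau+1}=\sum_jQ(y,j)\,q_j^\tau$.

*Output:* $(q_y^T)_{y\le K}$.

**Debiased version.** To exploit smoothness $\gamma>1$, we take a radius $H$ and change step 2. Now $\ell(x,\cdot)$ is the vector of least Euclidean norm on the keys of the next fold such that
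$$\sum_{x'}\ell(x,x')=1,\qquad \sum_{x'}|\ell(x,x')|\le1+\frac1T,\qquad |\ell(x,x')|\le\frac2r\,\mathbf 1\{|x'-x|\le H\}, \tag{3}$$
$$\Big|\sum_{x'}\ell(x,x')(x'-x)^{\mathbf a}\Big|\le H^\gamma\quad\text{for all multi-indices with }1\le|\mathbf a|<\gamma. \tag{4}$$
Some weights may be negative. This version is thus a linear extension of the best-response dynamics, and a last step converts its signed output into a probability measure. Both versions return $\hat P_y$ if step 2 is infeasible.

## 5 Main Result

**Assumption 1.** Fix $m,k\ge1$, $\gamma\ge1$, $\kappa>0$, $D\ge m+2k$ and a sufficiently large $L$. Put $d=m+k$.

1. An unknown map $G:[0,1]^m\times\mathbb T^k\to\mathbb R^D$ satisfies $\|G\|_\gamma\le L$ and $|G(v)-G(v')|\ge|v-v'|/L$.
2. The codes $c_y$ are independent, uniform on $[0,1]^m$, and unobserved. The law $P_y$ is that of $G(c_y,Z)$, with $Z$ uniform on $\mathbb T^k$.
3. The sizes $n_y$ are deterministic, and at least $\kappa K$ of them are at least two.

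**Remark 1.** The embedding condition is our notion of similarity: classes that nearly touch at one point are close everywhere. It makes distinct classes disjoint. Some separation is needed, because one sample cannot distinguish two substantially overlapping classes. The lower bounds on $D$ and $L$ are used only for the minimax lower bounds.

**Theorem 1 (Minimax rates).** *Suppose Assumption 1 holds.*

*(a) Let $k\ge2$, $s=k+2\gamma-2$ and $\varepsilon_y=\min(h_s,n_y^{-1/s})^\gamma$. There is an estimator with*
$$\sup_G\ \mathbb E\max_y\frac{W_1(\hat q_y,P_y)}{\varepsilon_y}=\tilde O(1).$$
*Conversely, for every $y$, every estimator has $\sup_G\mathbb E\,W_1(\hat q_y,P_y)\gtrsim\varepsilon_y$, even if it is given all the codes.*

*(b) Fix $\alpha>0$ and let $s=\max(k,2\gamma)$. There is an estimator with*
$$\sup_G\ \mathbb E\max_yD_{KL}(P_{y,\alpha}\|\hat q_{y,\alpha})=\tilde O(h_s^{2\gamma}).$$
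*If $n_K\le n_0$, every estimator of the laws $P_{y,\alpha}$ has worst-case risk $\gtrsim h_s^{2\gamma}$ for this loss, with a constant depending also on $n_0$.*

*The estimators may depend on the parameters in Assumption 1.*

**Corollary 1 (Zipf's law).** *Under Assumption 1, let $n_y=\lfloor(K/y)^a\rfloor$ for a fixed $a>0$, and put $\bar a=\max(a,1)$. The minimax worst-class errors are*
$$\tilde\Theta\big(N^{-\gamma/(k+2\gamma-2+\bar am)}\big)\ \text{ in }W_1\ (k\ge2),\qquad \tilde\Theta\big(N^{-2\gamma/(\max(k,2\gamma)+\bar am)}\big)\ \text{ in KL at fixed }\alpha.$$

The next theorem does not use Assumption 1. The classes are deterministic, may overlap, and may depend on their sizes in any way. Define
$$\omega(H)=\max\{W_p(P_i,P_j):\operatorname{dist}(\operatorname{supp}P_i,\operatorname{supp}P_j)\le H\}.$$

**Theorem 2 (Learning at the resolution of the pooled data).** *Let $1\le p\le k/2$, $r\ge16\Lambda$ and $0<H\le1$. Suppose that, for all $\delta\in[H,1]$, each $P_j$ gives mass at most $A\delta^k$ to every ball of radius $\delta$, and its support is covered by $A\delta^{-k}$ such balls. Condition on keys such that every point of every support has at least $r$ keys of each fold within distance $H$. Then, with probability at least $1-2/N$, Algorithm 1 satisfies*
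$$\max_yW_p(q_y^T,P_y)\lesssim T\omega(H)+\Lambda H+\Lambda(8\Lambda/r)^{T/k}.$$
*The constant depends only on $A,L,k,p$.*

**Theorem 3 (The value of each round).** *Suppose Assumption 1 holds with $\gamma=1$, $k\ge2$ and $n_y=2$ for all $y$. For each fixed $T$, Algorithm 1 satisfies*
$$\inf_r\ \sup_G\ \mathbb E\max_yW_1(q_y^T,P_y)=\tilde\Theta\big(K^{-1/(m+k+k/T)}\big).$$
*With $T=\Lambda$ and $r=24\Lambda$, which require no knowledge of the model, it attains the minimax rate $\tilde O(K^{-1/(m+k)})$.*

### 5.1 Proof sketch of Theorem 1

Complete proofs are in the appendices. The matrix $Q$ defines a walk that moves from a value to a nearby key of another class, and then to an independent value of that class. Each step changes the code by $O(H)$ and resamples the style. The bias therefore grows only linearly in $T$. Meanwhile, the largest weight on any one sample falls geometrically until it reaches order $H^k/r$ (Lemma 1). A class can thus use the samples of classes that never come near its own samples.

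Equation (1) determines the scale at which enough keys are available (Lemma 3). The moment conditions (4) reduce the bias per step to $H^\gamma$ without estimating any code (Lemma 4). For $W_1$, a final step smooths the borrowed samples along the unknown class manifold (Lemma 5).

### 5.2 Interpretation and Implications for Long-Tailed Learning

Taking $K=1$ in Theorem 1(a) shows that $n_y^{-\gamma/s}$ is the rate for a class trained alone. So, up to logarithms, **every class behaves as if it had $\max(n_y,n_{\rm eff})$ samples**. The tail is raised to a common level, and the head keeps its rate. Samples beyond $n_{\rm eff}$ in one class do not change that level.

The head can also be protected without any similarity assumption. Suppose $W_p(\hat P_y,P_y)\le e_y$ for a known $e_y$. Return $q_y^T$ if $W_p(q_y^T,\hat P_y)\le2e_y$, and $\hat P_y$ otherwise. By the triangle inequality, the error is at most $\min\{3e_y,W_p(q_y^T,P_y)\}$.

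Theorem 3 shows that tail classes can teach one another with no head at all. The case $T=1$ is distillation from separately trained nearest peers, and it pays for the style dimension twice. Repeated teaching removes the second payment.

## 6 Discussion

**Choice of $Q$ and $\beta$.** Our results use a sparse, data-dependent $Q$, a large $\beta$, and at most logarithmically many rounds. We make no claim about the equilibrium reached by running the dynamics indefinitely.

**Limitations.** Theorem 1 requires disjoint classes and codes independent of class sizes. Theorem 2 relaxes both but has no matching lower bound in that generality. The estimators act on distributions, and we do not analyze gradient descent on networks or the cost of post-processing. The KL constants depend on $\alpha$ and $D$, and the logarithmic factors are not optimized. We report no experiments.

## A Upper Bounds

For a fixed class $y$, write $w_\tau(j)=Q^\tau(y,j)$, so that $q_y^\tau=\sum_jw_\tau(j)\hat P_j$. Let $U_\tau=\max_j|w_\tau(j)|/b_j$, the largest weight on one value.

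If $Y_i$ are independent Hilbert-space variables with $\|Y_i\|\le B$, then a second-moment bound and McDiarmid's inequality give, with probability at least $1-N^{-2}$,
$$\Big\|\sum_iu_i(Y_i-\mathbb EY_i)\Big\|\lesssim B\Big(\Lambda\sum_iu_i^2\Big)^{1/2}. \tag{5}$$

### A.1 Spreading of the Weights

**Lemma 1.** *Fix the class laws and the keys. Suppose that every $P_j$ gives mass at most $\theta$ to every ball of radius $H$, that $r\ge16\Lambda$, and that (3) holds at all points of the supports. Then $\|w_\tau\|_1\le e$ for $\tau\le T$. Moreover, $w_T$ is carried by one fold and is independent of that fold's values. With probability at least $1-1/N$, for all $y$,*
$$U_T\le20\theta/r+(8\Lambda/r)^T.$$

*Proof.* The first claim follows from $(1+1/T)^T\le e$. If $y$ is in fold $i$, then $w_\tau$ is carried by fold $i+\tau$ and uses only the values of folds $i,\dots,i+\tau-1$. There are $T+1$ folds, so independence holds for all $\tau\le T$.

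Let $\nu_\tau=\sum_j|w_\tau(j)|\hat P_j$. Class $j$ has at most $b_j$ keys, so (3) gives
$$U_{\tau+1}\le\frac2r\max_{x'\text{ key}}\nu_\tau(B(x',H)).$$
Given $w_\tau$, the mass $V=\nu_\tau(B(x',H))$ is a sum of independent variables in $[0,U_\tau]$, with total mean at most $e\theta$. Hence
$$\mathbb E\,e^{V/U_\tau}\le\exp\{(e-1)e\theta/U_\tau\},$$
and $V\le5\theta+4\Lambda U_\tau$ except with probability $N^{-4}$. A union bound over at most $N^3$ triples $(y,\tau,x')$ yields
$$U_{\tau+1}\le10\theta/r+(8\Lambda/r)U_\tau .$$
Iterate from $U_0\le1$, using $8\Lambda/r\le1/2$. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *Let $1\le p\le k/2$. Suppose the support of $P$ is covered by $A\delta^{-k}$ balls of radius $\delta$ for all $\delta\in[\rho,1]$. Let $X_i$ be at most $N$ independent points whose laws are within $W_p$-distance $\Delta$ of $P$, with all laws on the ball of radius $L$. If $0\le u_i\lesssim\rho^k$ and $\sum_iu_i=1$, then with probability at least $1-N^{-2}$,*
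$$W_p\Big(\sum_iu_i\delta_{X_i},P\Big)\lesssim\Delta+\Lambda\rho.$$

*Proof.* We may assume $\rho\le1$. Since $\max_iu_i\ge1/N$, we have $I:=\lfloor\log_2(1/\rho)\rfloor\lesssim\Lambda$. Couple each $X_i$ optimally with $\tilde X_i\sim P$, independently over $i$. Let $\nu$ and $\tilde\nu$ be the two weighted empirical measures. Then $\mathbb EW_p^p(\nu,\tilde\nu)\le\Delta^p$.

Take nets of the support at scales $2^{-l}$, $0\le l\le I$. Send each point to its nearest point in the finest net, and each net point to its nearest point in the next coarser net. The fibers form nested partitions $\mathcal C_l$ with $O(2^{lk})$ cells of diameter $O(2^{-l})$. The multiscale transport bound [17, Proposition 1] states that
$$W_p^p(\tilde\nu,P)\lesssim2^{-Ip}+\sum_{l=0}^I2^{-lp}\sum_{C\in\mathcal C_l}|\tilde\nu(C)-P(C)|.$$
Since $\sum_iu_i^2\lesssim\rho^k$, Cauchy–Schwarz bounds the mean of the inner sum by $O((2^l\rho)^{k/2})=O((2^l\rho)^p)$. Thus $\mathbb EW_p^p(\nu,P)\lesssim\Delta^p+\Lambda\rho^p$.

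Changing $X_i$ changes $W_p^p(\nu,P)$ by at most $(2L)^pu_i$. By McDiarmid's inequality, the deviation above the mean is $O(\sqrt\Lambda\,\rho^{k/2})=O(\Lambda\rho^p)$ with the stated probability. ∎

*Proof of Theorem 2.* The nearest-key weights satisfy (3). If $Q(i,j)>0$, then $W_p(P_i,P_j)\le\omega(H)$. So every class charged by $w_T$ is within $T\omega(H)$ of $P_y$. Lemma 1 with $\theta=AH^k$ gives $U_T\lesssim\rho^k$, where $\rho=H+(8\Lambda/r)^{T/k}$. Condition on $w_T$, apply Lemma 2, and take a union bound over $y$. ∎

### A.3 Counting Keys

From now on Assumption 1 holds. The *latent point* of a sample $G(v)$ is $v$. When $1/h$ is an integer, *cells* are the cubes of the grid of side $h$ in latent space.

**Lemma 3.** *Let $s\ge k$, $R=\lceil h^{k-s}\rceil$ and $M\ge\Lambda$. If $S_s(h)\ge C_1TM$ for a large constant $C_1$, then with probability at least $1-1/N$, every cell contains the latent points of at least $RM$ keys of each fold.*

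*Proof.* Fix a cell. Let $Y_j$ be the number of keys of class $j$ in it, truncated at $R$. For integers $i\ge0$ we have $\min(i,R)\ge R(1-(1-1/R)^i)$, and therefore
$$\mathbb E\min(\mathrm{Bin}(n,\pi),R)\ge\tfrac12\min(n\pi,R).$$
The code $c_j$ lies over the cell with probability $h^m$. Also $h^k/R\ge h^s/2$, and $\lfloor n_j/2\rfloor\ge n_j/3$ when $n_j\ge2$. Hence
$$\mathbb EY_j/R\ge h^mg_j/12,\qquad g_j:=\mathbf 1\{n_j\ge2\}\min(1,n_jh^s).$$
The $g_j$ are nonincreasing and at most one, so their sum over any fold is at least $\sum_jg_j/(T+1)-1$. Assumption 1(3) gives $h^m\sum_jg_j\ge\kappa S_s(h)$. Thus, over each fold, the independent variables $Y_j/R\in[0,1]$ have total mean at least a large multiple of $M$.

Since $Kh^m\ge S_s(h)\ge C_1T$, there are at most $N^{d+1}$ pairs of a cell and a fold. Chernoff's inequality and a union bound finish the proof. ∎

### A.4 Debiasing Without Codes

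**Lemma 4.** *Suppose every cell contains at least $r$ keys of each fold. Let $H=C_2Th$ for a large constant $C_2$, and suppose $H$ is below a small constant. Then (3)–(4) are feasible at every point of the image of $G$. The resulting $w_T$ charges only classes with $|c_j-c_y|\le LTH$, and for every Hilbert-valued $\phi$ on $[0,1]^m$,*
$$\Big\|\sum_jw_T(j)\phi(c_j)-\phi(c_y)\Big\|\lesssim TH^\gamma\|\phi\|_\gamma. \tag{6}$$

*Proof.* **Feasibility.** Let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree less than $\gamma$, with a fixed norm. Fix points $p_1,\dots,p_{\dim\mathcal P}$ in the unit cube whose evaluations form a basis of $\mathcal P^*$. By continuity, any probability measures $\mu_i$ supported sufficiently near the $p_i$ also form a basis, with uniformly bounded coordinate maps.

Let $x=G(v)$. Take a latent cube of side $H_0=CTh$ containing $v$, and rescale it to the unit cube. Let $\mu_i$ be uniform on the next fold's keys in the cell containing $p_i$. Let $\mu_0$ be uniform on those in the cell containing $v$.

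The functional $\delta_v-\mu_0$ on $\mathcal P$ has norm $O(h/H_0)$. For large $C$, it therefore equals $\sum_i\lambda_i\mu_i$ with $\sum_i|\lambda_i|\le1/T$. The weights $\ell=\mu_0+\sum_i\lambda_i\mu_i$ reproduce $\mathcal P$ at $v$, are bounded by $2/r$, and are supported within $O(H_0)$ of $v$.

Each function $v'\mapsto(G(v')-x)^{\mathbf a}$ has bounded $\gamma$-norm and vanishes at $v$. Its weighted sum is thus $O(H_0^\gamma)$. This proves (3) and (4) for large $C_2$.

**Bias.** Let $x=G(v)$ and $x'=G(v')$ have codes $c$ and $c'$, with $|x'-x|\le H$. Then $|v'-v|\le LH$, which proves the claim about the support of $w_T$. Normalize $\|\phi\|_\gamma=1$. We show that
$$\phi(c')=\phi(c)+\sum_{1\le|\mathbf a|<\gamma}\phi_{\mathbf a}(x'-x)^{\mathbf a}+O(H^\gamma), \tag{7}$$
with bounded coefficients that do not depend on $x'$.

For $\gamma=1$ this is immediate. For $\gamma>1$, the derivative $DG(v)$ has a left inverse $E$ of norm at most $L$. Up to $O(H^\gamma)$, the vector $E(x'-x)$ is a polynomial in $v'-v$ with no constant term and with the identity as linear part. Formal inversion, truncated at degree $\lceil\gamma\rceil-1$, expresses $v'-v$ as a polynomial in $x'-x$ with bounded coefficients, up to $O(H^\gamma)$. Substituting this in the Taylor expansion of $\phi$ gives (7).

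By (3), (4) and (7), every class $i$ satisfies $\|\sum_jQ(i,j)\phi(c_j)-\phi(c_i)\|\lesssim H^\gamma$. Telescoping over $T$ rounds, with $\|w_\tau\|_1\le e$, gives (6). ∎

### A.5 Smoothing Along the Class Manifold

**Lemma 5.** *Let $\gamma>1$, $k\ge2$, $s=k+2\gamma-2$, and let $1/h$ be an integer. Fix the codes, a point $c\in[0,1]^m$, and weights with $\sum_jw_j=1$ and $\|w\|_1\le e$. Suppose that $|c_j-c|\lesssim h$ whenever $w_j\ne0$, and that*
$$|w_j|\lesssim b_jh^s,\qquad\Big|\sum_jw_j(c_j-c)^{\mathbf a}\Big|\lesssim h^\gamma\quad(1\le|\mathbf a|<\gamma).$$
*From $\nu=\sum_jw_j\hat P_j$ one can construct a law within $W_1$-distance $\tilde O(h^\gamma)$ of the law $P$ of $G(c,Z)$, with probability $1-O(N^{-2})$.*

*Proof.* The hypotheses imply $h^{-s}\lesssim N$. We may assume that $\Lambda h^{\min(\gamma-1,1)}$ is below a small constant, since otherwise the claim is trivial. Taylor expansion shows that
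$$\Big|\sum_jw_j\,(c_j-c)\cdot\varphi(c_j)\Big|\lesssim h^\gamma\|\varphi\|_{\gamma-1}. \tag{8}$$

**Step 1: coordinates.** Let $\mathcal E$ be the set of maps $g:\mathbb T^k\to\mathbb R^D$ satisfying the two bounds in Assumption 1(1). It is compact in $C^1$. By the *law* of $g$ we mean that of $g(Z)$. A *chart* for $g$ is a smooth map $\zeta$ from a neighborhood of its image to $\mathbb T^k$ such that $\zeta\circ g$ is a diffeomorphism.

Every $g_0\in\mathcal E$ has a chart: extend $g_0^{-1}$ to a $C^1$ map on a neighborhood and approximate it by a smooth map. This chart also serves every $g\in\mathcal E$ with the same image, and being served by it is a $C^1$-open condition. By compactness it serves, with uniform bounds, all $g\in\mathcal E$ whose law is sufficiently $W_1$-close to that of $g_0$.

The set of these laws is compact. So there are a constant $\delta_0>0$ and a finite list of charts with the following property: for any law $q$, some listed chart serves all $g\in\mathcal E$ whose law is within $\delta_0$ of $q$.

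Choose the chart for $q=\sum_j|w_j|\hat P_j/\|w\|_1$. Lemma 2 gives $W_1(q,P)\lesssim\Lambda h$. The chart therefore serves $G(c',\cdot)$ for all codes $c'$ within a constant distance of $c$. A union bound over the list lets us treat it as a fixed chart $\zeta$ with this property.

Put $\Psi_{c'}=\zeta\circ G(c',\cdot)$ and $F_{c'}=G(c',\Psi_{c'}^{-1}(\cdot))$. Let $\rho_{c'}$ be the density of $\Psi_{c'}(Z)$. By the inverse function theorem, jointly in $(c',z)$, the map $F$ has bounded $\gamma$-norm, and $\rho$ has bounded $(\gamma-1)$-norm and is bounded below. A value $X$ of class $j$ equals $F_{c_j}(\zeta(X))$, and the observable $\zeta(X)$ has density $\rho_{c_j}$.

**Step 2: the density.** Let
$$\|\mu\|_{-1}=\sup\Big\{\int f\,d\mu:\|\nabla f\|_{L^2(\mathbb T^k)}\le1\Big\}$$
for measures of total mass zero. This Hilbert norm dominates the dual Lipschitz norm. For smooth $f$ in the supremum,
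$$\nabla_{c'}\int f\rho_{c'}=\int\nabla f(z)^\top(\partial_{c'}\Psi_{c'})(\Psi_{c'}^{-1}z)\,\rho_{c'}(z)\,dz .$$
The right side has uniformly bounded $(\gamma-1)$-norm in $c'$. Hence (8) gives $\|\sum_jw_j\rho_{c_j}-\rho_c\|_{-1}\lesssim h^\gamma$.

Let $\hat\rho$ be the projection of $\zeta_\#\nu$ onto the Fourier frequencies $|\xi|\le1/h$. By Jackson's theorem, truncating $\rho_c$ costs $O(h\cdot h^{\gamma-1})$ in $\|\cdot\|_{-1}$. A truncated point mass, less its mean, has squared norm of order
$$\sum_{0<|\xi|\le1/h}|\xi|^{-2}\lesssim\Lambda h^{2-k}.$$
The squared sample weights sum to $O(h^s)$, and $s+2-k=2\gamma$. So (5) gives $\|\hat\rho-\rho_c\|_{-1}\lesssim\Lambda h^\gamma$. Let $\tilde\rho$ be a probability measure closest to $\hat\rho$ in the dual Lipschitz norm. Then $W_1(\tilde\rho,\rho_c)\lesssim\Lambda h^\gamma$.

**Step 3: the manifold.** Partition $\mathbb T^k$ into cubes $I$ of side $h$, with centers $z_I$. Let $p_I(z)$ be the vector of monomials of degree less than $\gamma$ in $(z-z_I)/h$, multiplied by $\mathbf 1_I(z)$. For $z\in I$, define
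$$\Gamma_I=h^{-k}\!\int p_Ip_I^\top\,d\zeta_\#\nu,\qquad \hat F(z)=\Big(h^{-k}\!\int x\,p_I(\zeta(x))^\top\nu(dx)\Big)\Gamma_I^{-1}p_I(z).$$
Consider $h^{-k}$ times a $\nu$-weighted sum of bounded terms that vanish unless $\zeta(X)\in I$. Its variance and its largest summand are both $O(h^{s-k})$. By Bernstein's inequality, it is within $O(\Lambda h^{\gamma-1})$ of its mean, simultaneously for all $I$. The same holds with $|w_j|$ in place of $w_j$. In particular,
$$\Gamma_I=h^{-k}\!\int p_Ip_I^\top\rho_c+O(\Lambda h^{\min(\gamma-1,1)}),$$
so $\Gamma_I$ has a bounded inverse.

Let $\pi_I$ be the Taylor polynomial of $F_c$ on $I$. The fit reproduces $\pi_I$. For a value $X$ of class $j$ with $z=\zeta(X)\in I$, write
$$X-\pi_I(z)=[F_c(z)-\pi_I(z)]+[F_{c_j}(z)-F_c(z)].$$
The first bracket is $O(h^\gamma)$, and the total absolute weight over $I$ is $O(h^k)$. It therefore contributes $O(h^\gamma)$ to the fit. The second bracket is $O(h)$, so its contribution fluctuates by $O(\Lambda h^\gamma)$. Its mean is $O(h^\gamma)$, by (8) applied at each $z$ to
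$$\varphi(c')=\rho_{c'}(z)\int_0^1(\partial_cF)_{c+t(c'-c)}(z)\,dt .$$
Thus $\sup|\hat F-F_c|\lesssim\Lambda h^\gamma$.

Output $\hat F_\#\tilde\rho$, with points projected onto the ball of radius $L$. Since $P=(F_c)_\#\rho_c$, its error is at most
$$\sup|\hat F-F_c|+\operatorname{Lip}(F_c)\,W_1(\tilde\rho,\rho_c)\lesssim\Lambda h^\gamma.$$
If any step is undefined, output $\delta_0$, the point mass at the origin. ∎

### A.6 Proof of the Upper Bounds in Theorem 1

All losses are bounded and all claimed rates are at least $1/N$. We may therefore ignore events of probability $O(1/N)$.

In each case below, $s\ge k$ and $T\lesssim\Lambda$. Choose $h\asymp\Lambda^2h_s$, with a large constant and $1/h$ an integer. Put $r=24\Lambda\lceil h^{k-s}\rceil$ and $H=C_2Th$. If this would make $H$ exceed a small constant, then $h_s\gtrsim\Lambda^{-3}$ and the bounds in terms of $h_s$ are trivial. Otherwise Lemma 3 supplies $r$ keys of each fold in every cell. We condition on the codes and keys. Since $G$ is bi-Lipschitz, Lemma 1 applies with $\theta\lesssim H^k$ and gives
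$$U_T\lesssim T^kh^s+(h^{s-k}/3)^T. \tag{9}$$

**Part (a), $\gamma=1$.** Take $T=\Lambda$. Here $r=24\Lambda$ and $\omega(H)\lesssim H$. Theorem 2 gives error $\tilde O(h_k)$, because $3^{-\Lambda/k}\le N^{-1/k}\le h_k$. If $n_y^{-1/k}<h_k$, return $\hat P_y$ instead and apply Lemma 2.

**Part (a), $\gamma>1$.** Use the debiased algorithm with the constant $T=\lceil s/(s-k)\rceil$. Then $H\asymp h$, and (9) gives $U_T\lesssim h^s$. Lemma 4, applied to monomials in $c'-c_y$, supplies the remaining hypotheses of Lemma 5. Conditionally on $w_T$, that lemma gives error $\tilde O(h^\gamma)$. If $n_y^{-1/s}<h_s$, apply Lemma 5 instead with $w=\delta_y$ and $1/h=\lfloor n_y^{1/s}\rfloor$. Take a union bound over $y$.

**Part (b).** Let $\Phi(x)$ be the density of $\mathcal N(e^{-\alpha}x,(1-e^{-2\alpha})I)$, and extend $\Phi$ linearly to measures. Put $g=\inf_{|x|\le L}\Phi(x)$ and $\mathcal H=L^2(du/g(u))$. On bounded sets of $x$, every $x$-derivative of $\Phi$ satisfies
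$$|\partial^{\mathbf a}\Phi(x)(u)|^2/g(u)\lesssim e^{-c|u|^2}.$$
So $\Phi$ is a smooth map into $\mathcal H$. For laws $P,q$ on the ball,
$$D_{KL}(P_\alpha\|q_\alpha)\le\chi^2(P_\alpha\|q_\alpha)\le\|\Phi(P)-\Phi(q)\|_{\mathcal H}^2. \tag{10}$$

Use the debiased algorithm with $T=\Lambda$. Then (9) gives $U_T=\tilde O(h^s)=\tilde O(h^{2\gamma})$. The map $\phi(c)=\int\Phi(G(c,z))\,dz$ has bounded $\gamma$-norm. Using (6) for the bias and (5) for the fluctuation, we obtain
$$\max_y\|\Phi(q_y^T)-\Phi(P_y)\|_{\mathcal H}=\tilde O(h^\gamma).$$
Define $\hat q_y$ by projecting $\Phi(q_y^T)$ onto the compact convex set $\{\Phi(q):q\text{ a law on the ball}\}$. Projection does not increase the distance to $\Phi(P_y)$, so (10) finishes the proof. ∎

## B Lower Bounds in Theorem 1

Let $\iota(z)=(\cos2\pi z_i,\sin2\pi z_i)_{i\le k}$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $[3/8,5/8]^d$ and equal to one on the *plateau* $[0.45,0.55]^d$.

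Partition latent space into boxes, each the product of a code cube of side $h$ and a style cube of side $\varrho\in\{h,1\}$. Let $\psi_l$ be the copy of $\psi$ rescaled to box $l$. For independent fair bits $\xi_l$, put
$$B_\xi=\sum_l\xi_l\psi_l,\qquad\epsilon=\eta h^\gamma.$$
For a small constant $\eta$, the function $\epsilon B_\xi$ has $\gamma$-norm $O(\eta)$ and Lipschitz constant at most $1/4$. Both families of maps below therefore satisfy Assumption 1. It suffices to bound the Bayes risk.

For the KL loss we use the following fact. If two laws $P,P'$ on the ball have means at distance $\delta$, then every law $\mu$ satisfies
$$D_{KL}(P_\alpha\|\mu)+D_{KL}(P'_\alpha\|\mu)\gtrsim\delta^2. \tag{11}$$
Indeed, the left side is at least half the squared Hellinger distance between $P_\alpha$ and $P'_\alpha$. Their second moments are bounded, so by Cauchy–Schwarz that Hellinger distance is $\gtrsim\delta$.

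### B.1 Too Few Samples Near a Code

Take $(\varrho,s)=(h,k+2\gamma-2)$ for $W_1$, and $(\varrho,s)=(1,2\gamma)$ for KL. Choose $h$, with $1/h$ an integer, between one quarter and one half of $\min(h_s,n_y^{-1/s})$. Let
$$G_\xi(c,z)=\big(c,\ \iota(z+\epsilon B_\xi(c,z)e_1)\big),$$
and reveal all codes.

With probability $10^{-m}$, the code $c_y$ lies in the plateau of its code cube. The sum of $\min(1,n_jh^s)$ over the other classes in that cube has mean at most $S_s(h)\le1/2$. It is therefore less than one with conditional probability at least $1/2$. Condition on codes for which both events hold. Then the classes in the cube, including $y$, have at most $2h^{-s}$ samples in total.

Flipping one of the $\varrho^{-k}$ bits above this cube changes each style density by $O(\epsilon/\varrho)$ on a set of volume $\varrho^k$. The densities lie in $[1/2,2]$. The KL divergence between the two laws of the data is thus
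$$O(h^{-s}\varrho^{k-2}\epsilon^2)=O(\eta^2),$$
and their total variation distance is at most $1/2$.

**Wasserstein loss.** Fix a Lipschitz function $f_0$ supported in $[1/4,3/4]^k$ and equal to $z_1$ on $[3/8,5/8]^k$. On the style cube with corner $z_l$, put $f_l=hf_0((z-z_l)/h)$. The perturbation moves points only within the region where $f_l$ is linear. Setting bit $l$ to one therefore raises the integral of $f_l$ by
$$\epsilon\int\psi_l(c_y,z)\,dz\gtrsim\epsilon h^k.$$
Signed sums of the $f_l$ are $O(1)$-Lipschitz on the support of the class. So the $W_1$ distance between two candidates for $P_y$ is $\gtrsim\epsilon h^k$ times their Hamming distance on these $h^{-k}$ bits. Assouad's lemma [18] gives risk $\gtrsim\epsilon\asymp\varepsilon_y$. This proves the lower bound in (a).

**KL loss.** Take $y=K$, so that $h\asymp h_{2\gamma}$. There is one relevant bit. Flipping it changes the mean of the coordinate $\sin2\pi z_1$ by $\gtrsim\epsilon$, because the derivative of this function is negative and bounded away from zero on $[3/8,5/8]$. The two-point argument and (11) give risk $\gtrsim h_{2\gamma}^{2\gamma}$.

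### B.2 The Rarest Class Cannot Be Located

Take $y=K$ and $\varrho=h$, where $h\asymp h_k$, $h\le h_k/(4n_0)$ and $1/h$ is an integer. Keep the codes hidden, and let
$$G_\xi(c,z)=\big(c+\epsilon B_\xi(c,z)e_1,\ \iota(z)\big).$$
Let $\mathcal A$ be the event that:

- every latent point of class $y$ has relative position in $[0.48,0.52]^d$ within its cell;
- no other class has a latent point in these cells;
- the bits of these cells are zero.

Class $j$ visits a given cell with probability at most $h^m\min(1,n_jh^k)$. The second condition thus fails with conditional probability at most $n_0S_k(h)\le1/4$. Hence $\mathbb P(\mathcal A)\gtrsim1$.

On $\mathcal A$, set those bits to one and replace $c_y$ by $c_y-\epsilon e_1$. For $\eta\le0.03$, the latent points of class $y$ stay on the plateaus of the same cells. The two shifts cancel, so *no observation changes*. The transformation is injective and preserves the prior measure.

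The first coordinate of the mean of $P_y$ is
$$c_{y,1}+\epsilon\int B_\xi(c_y,z)\,dz.$$
The first term falls by $\epsilon$. In the second term, moving the code contributes at most $\epsilon/4$, and changing the bits contributes at most $\epsilon n_0h^k\le\epsilon/4$. So the mean changes by at least $\epsilon/2$.

By (11), an estimator's losses before and after the transformation sum to $\gtrsim\epsilon^2$. Integrating over $\mathcal A$ gives risk $\gtrsim h_k^{2\gamma}$. Since $h_s$ is nondecreasing in $s$, we have $\max(h_k,h_{2\gamma})=h_{\max(k,2\gamma)}$. This completes (b). ∎

## C Proofs of Corollary 1 and Theorem 3

### C.1 Proof of Corollary 1

Here $n_K=1$, and $\lfloor2^{-1/a}K\rfloor$ classes have at least two samples.

If $a\le1$, then $N=\tilde\Theta(K)$ and $Kh^{m+s}\le S_s(h)\le Nh^{m+s}$. Thus $h_s=\tilde\Theta(N^{-1/(s+m)})$.

If $a>1$, then $N\asymp K^a$. Splitting the sum (1) at $j=Kh^{s/a}$ gives $S_s(h)\asymp Kh^{m+s/a}$ whenever $Kh^{s/a}\gtrsim1$. Thus $h_s\asymp N^{-1/(s+am)}$. Apply Theorem 1. ∎

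### C.2 Proof of Theorem 3

**Upper bound.** Take $r=\lceil16\Lambda K^{k/(k+dT)}\rceil$. Since $S_k(h)\ge Kh^d$, Lemma 3 with $M=r$ shows that Theorem 2 applies with $H\asymp(r/K)^{1/d}$. We have $\omega(H)\lesssim H$. Both $H$ and $(8\Lambda/r)^{T/k}$ are $\tilde O(K^{-T/(k+dT)})$, as required. The claim for $T=\Lambda$ follows from Sections A.6 and B.1, since $h_k\asymp K^{-1/d}$.

**Lower bound.** Take $G(c,z)=(c,\iota(z))$ and fix $y$. Balls of radius $\delta$ have $P_y$-mass $O(\delta^k)$, so a law with $n$ atoms has $W_1$ error $\gtrsim n^{-1/k}$. This settles the case where step 2 is infeasible. Otherwise $q_y^T$ has at most $r^T$ atoms, and its error is $\gtrsim r^{-T/k}$.

For a second bound, let $M\in[r,K]$ be the number of classes in the fold carrying $w_T$, and put $\rho=(r/M)^{1/d}$. Condition on all other folds. This fixes $w_{T-1}$, the values $x$ that it charges, and $c_y$. The $M$ keys of the last fold remain independent, with uniform latent points.

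For a large constant $C$, the ball $B(x,C\rho)$ either contains the whole image of $G$ or contains at least $16r$ of these keys in expectation. By Chebyshev's inequality, it contains the $r$ nearest keys with probability at least $3/4$. The expected number of keys in this ball whose first coordinate is within $\eta\rho$ of $c_{y,1}$ is
$$O\big(M\eta\rho(C\rho)^{d-1}\big),$$
which is at most $r/4$ for a small constant $\eta$.

The key and the value of a class have the same first coordinate. So, in expectation, at least half the mass of $q_y^T$ lies at distance more than $\eta\rho$ from the support of $P_y$. Combining the two bounds, for every $r$,
$$\mathbb E\,W_1(q_y^T,P_y)\gtrsim\max\{r^{-T/k},(r/K)^{1/d}\}\ge K^{-1/(d+k/T)}.\qquad∎$$
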